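# Outlier-Robust Learning of Arbitrary Gaussians up to Entrywise Noise, with an Application to Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a $d$-dimensional Gaussian $\mathcal N(\mu,\Sigma)$ from $n\ge \mathrm{polylog}(d)$ samples, of which an adversary has replaced a fraction $\varepsilon$ below an absolute constant. Nothing is assumed about $\mu$ or $\Sigma$. We give a polynomial-time filter whose output is entrywise close to the parameters of a Gaussian at total variation distance $O(\varepsilon\log(1/\varepsilon))$ from the truth. In units of the coordinate standard deviations, the entrywise error is $\widetilde O(n^{-1/2}+\varepsilon^{3/4}n^{-1/8})$. For $\varepsilon^{-2}\le n\ll\varepsilon^2d$, this rate is optimal up to logarithms among statistical query algorithms that make polynomially many queries.

As an application, consider a Gaussian graphical model whose precision matrix has at most $k$ nonzero entries per row and spectrum in $[1,\kappa]$. We learn it within a factor $1\pm O(\varepsilon\log(1/\varepsilon))$ in every direction, in polynomial time, from $\widetilde O(\mathrm{poly}(k,\kappa)/\varepsilon^2)$ samples. Neither the error nor the tolerated fraction of outliers depends on $d$, $k$ or $\kappa$. We also show that the sample size must grow with $\kappa$.

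## 1 Introduction

### 1.1 Background

We work in the strong contamination model.

**Definition 1.1.** An *$\varepsilon$-corrupted sample* of size $n$ from a distribution is obtained by drawing $n$ independent points and letting an adversary, who sees all of them, replace at most $\varepsilon n$.

Efficient estimators for Gaussians in this model come in two kinds. The first kind learns an arbitrary Gaussian to total variation error $\widetilde O(\varepsilon)$ [DKK+16]. This guarantee is affine invariant and serves every later use of the estimate, but it needs $\Omega(d^2)$ samples even without outliers.

The second kind uses $\mathrm{poly}(k,\log d,1/\varepsilon)$ samples to estimate one $k$-sparse parameter. Examples are the algorithms of Balakrishnan et al. [BDLS17] and the filters of Diakonikolas, Karmalkar, Kane, Price and Stewart [DKKPS19] for sparse means and sparse spikes. Each task has its own analysis, and the covariance is usually assumed known or nearly known.

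Without outliers, much of high-dimensional statistics rests on a single fact: for every Gaussian, the empirical mean and covariance are entrywise accurate to $O(\sqrt{\log d/n})$. Structure enters only afterwards, in procedures such as thresholding [BL08] and CLIME [CLL11]. Estimating each entry robustly is not an adequate substitute. It leaves an error of order $\varepsilon$ in every entry, and over a $k\times k$ block these errors can add up to $k\varepsilon$ in spectral norm.

We look for an estimate in which the damage from the outliers is bounded once, over all entries together.

**Definition 1.2.** Let $\sigma_a=\sqrt{\Sigma_{aa}}$. A pair $(\widehat\mu,\widehat\Sigma)$ is an *$(\alpha,\tau)$-estimate* of $\mathcal N(\mu,\Sigma)$ if there is a Gaussian $\mathcal N(\mu',\Sigma')$ such that, for all $a,b\in[d]$,
$$d_{\rm TV}\big(\mathcal N(\mu',\Sigma'),\mathcal N(\mu,\Sigma)\big)\le\alpha,\qquad |\widehat\mu_a-\mu'_a|\le\tau\sigma_a,\qquad |\widehat\Sigma_{ab}-\Sigma'_{ab}|\le\tau\sigma_a\sigma_b .$$

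Can an efficient algorithm achieve $\alpha=\widetilde O(\varepsilon)$ and $\tau\to0$ for every Gaussian, from a number of samples polylogarithmic in $d$?

### 1.2 Our Results and Techniques

The answer is yes. Throughout, $\varepsilon_0$ and $c$ are sufficiently small absolute constants and $C$ is a sufficiently large one. We write $\beta$ for the failure probability and $L=\log(dn/\beta)$. We always assume $\varepsilon\ge1/n$, since otherwise there are no outliers.

**Theorem 1.3 (Arbitrary Gaussians).** *Let $\varepsilon\le\varepsilon_0$ and $n\ge CL^3$. There is a polynomial-time algorithm that takes $\varepsilon$, $\beta$ and an $\varepsilon$-corrupted sample of size $n$ from any Gaussian on $\mathbb R^d$. With probability at least $1-\beta$, it returns an $(\alpha,\tau)$-estimate with*
$$\alpha=O\big(\varepsilon\log(1/\varepsilon)\big),\qquad \tau=O\Big((L/n)^{1/2}+\varepsilon^{3/4}(L/n)^{1/8}\Big).$$

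The algorithm has no sparsity parameter, and $\Sigma$ may be singular. The exponents $3/4$ and $1/8$ cannot be improved by efficient statistical query (SQ) algorithms, even if a much larger $\alpha$ is allowed. The oracle $\mathrm{VSTAT}(n)$, which models $n$ samples, is defined in Section 6.

**Theorem 1.4 (SQ lower bound).** *Let $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-2}$, $t\in\mathbb Z_{\ge1}$ and $d\ge Ct^4n/\varepsilon^2$. Consider an algorithm with $\mathrm{VSTAT}(n)$ access to $(1-\varepsilon)\mathcal N(\mu,\Sigma)+\varepsilon B$, where $\mu$, $B$ and $\frac12I\preceq\Sigma\preceq I$ are unknown. Suppose that on every such instance it returns a $\big(c\sqrt\varepsilon,\ c\,\varepsilon^{3/4}n^{-1/8}/\sqrt t\big)$-estimate with probability at least $2/3$. Then it makes more than $d^{t/4}$ queries.*

One output of Theorem 1.3 can be used for many tasks, with no further access to the data. Section 4.3 gives two short examples:

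- All well-conditioned marginals of small dimension are simultaneously accurate in total variation.
- The $\ell_1$-constrained Lasso becomes robust, with no eigenvalue condition on the Gaussian design.

Our main application needs more work, because its conclusion concerns dense directions as well.

**Theorem 1.5 (Graphical models).** *Suppose that $\Theta=\Sigma^{-1}$ has at most $k$ nonzero entries per row and that $I\preceq\Theta\preceq\kappa I$. Let $\varepsilon\le\varepsilon_0$ and $n\ge C\kappa^{60}k^8L/\varepsilon^2+CL^3$. There is a polynomial-time algorithm that takes $k,\kappa,\varepsilon,\beta$ and an $\varepsilon$-corrupted sample of size $n$ from $\mathcal N(\mu,\Sigma)$. With probability at least $1-\beta$, it returns $\widehat\Theta$ with*
$$\big(1-O(\varepsilon\log(1/\varepsilon))\big)\,\Theta\preceq\widehat\Theta\preceq\big(1+O(\varepsilon\log(1/\varepsilon))\big)\,\Theta .$$
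*The implied constants and $\varepsilon_0$ are absolute.*

The degree and the condition number therefore affect the cost of the estimator but not its robustness. We have not optimized their exponents. Some dependence on $\kappa$ is unavoidable: even without outliers, $\Omega(\kappa)$ samples are needed when $k=4$ and $d\ge\kappa$ (Proposition 6.1).

Our filter compares the empirical fourth moments with those of a Gaussian that has the current, still corrupted, covariance. The comparison allows a multiplicative error and an entrywise additive error. Section 2 explains why this test is safe and why passing it suffices.

### 1.3 Related Work

Efficient high-dimensional robust estimation began with [DKK+16, LRV16]. A filter that normalizes fourth moments by the current covariance appears in [DKK+16]. Kothari, Manohar and Zhang [KMZ22] give a sum-of-squares algorithm whose analysis bounds the spectral error first and the Frobenius error second. We use both ideas. Those algorithms need polynomially many samples in $d$, whereas our empirical covariance may have rank far below $d$.

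Our starting point is [DKKPS19]. We take from it the view that the largest entries of an empirical moment are the ones to control, and the observation that outliers cannot shrink a variance by much. That work was extended in [CDG+22], and faster algorithms appear in [Pen24, IP26]. The $\ell_1$-constrained semidefinite relaxation comes from [dGJL07, BDLS17], and our downweighting rule follows [DHL19].

The closest earlier result we know is [DKKPP22]. It uses sum-of-squares to estimate a $k$-sparse Gaussian mean under unknown covariance, with Euclidean error $\widetilde O(\varepsilon)\|\Sigma\|_{\rm op}^{1/2}$ from $\widetilde O(k^4/\varepsilon^2)$ samples. It also gives SQ evidence that $k^4$ is necessary, whereas $k^2$ suffices when $\Sigma=I$. Keeping the $k$ largest entries of our $\widehat\mu$ recovers their upper bound. Theorem 1.3 in addition controls the whole covariance matrix, with a contamination term in the affine-invariant Frobenius norm. Theorem 1.4 uses the moment-matching method of [DKS17, DKKPP22], with the dependence on $\varepsilon$ made sharp. For sparse regression with unknown covariance, see [LN24].

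Chen, Gao and Ren [CGR18] obtain minimax rates under contamination for banded covariances and for covariances with one sparse block. Frobenius rates under star-shaped constraints appear in [OJN26]. These estimators are not known to be efficient. Loh and Tan [LoT18] insert entrywise robust covariances into precision matrix estimators, under cellwise contamination. The spectral error bounds from that approach have a contamination term that grows with the degree.

### 1.4 Paper Organization

Section 2 outlines the algorithms and Section 3 fixes notation. Sections 4 and 5 prove Theorems 1.3 and 1.5. Section 6 proves the lower bounds. The concentration argument is in Appendix A.

## 2 Algorithms

**The target inequality.** Suppose the $k$ largest entries of a vector have Euclidean norm at most $\alpha$. Then the vector is the sum of a part with $\ell_2$ norm at most $\alpha$ and a part with $\ell_\infty$ norm at most $\alpha/\sqrt k$. Read in this way, the certificate behind robust sparse mean estimation does not involve sparsity of the mean. The corresponding goal for a covariance with unit diagonal is
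$$|\langle A,\widehat\Sigma-\Sigma\rangle|\le\alpha\|\Sigma^{1/2}A\Sigma^{1/2}\|_F+\tau\textstyle\sum_{a,b}|A_{ab}|\qquad\text{for all symmetric }A .$$

**A safe reference variance.** To reach $\alpha=\widetilde O(\varepsilon)$, a filter must know the variance of $y^TAy$ for $y\sim\mathcal N(0,\Sigma)$ almost exactly. This variance is $2\,\mathrm{tr}(A\Sigma A\Sigma)$, and $\Sigma$ is unknown. We substitute the current weighted covariance $S$, even though $S$ may be singular and badly corrupted. Against positive semidefinite test matrices of bounded $\ell_1$ norm, $S$ cannot be much smaller than $\Sigma$. Applying this to each copy of $\Sigma$ in turn shows that the substitute never underestimates the variance by much. A failed test must therefore be due to outliers.

**Removing the circularity.** When the test passes, the error of $S$ is bounded in terms of the error of the reference variance, which again depends on $S$. For $A=uu^T$ this is an inequality in one unknown, and we can solve it. For general $A$, we write $\mathrm{tr}(ASAS)$ as the average of $u^TSu$ over the random direction $u=Ay$ with $y\sim\mathcal N(0,S)$, and use the rank-one bound. Each of the two stages takes a square root of the sampling error. This is how $n^{-1/2}$ becomes $n^{-1/8}$.

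**Graphical models.** Sparse regression on $\widehat\Sigma$ estimates each column of $\Theta$, but it loses powers of $\kappa$. Because the contamination term is a Frobenius norm, the loss is confined to a small unknown set of rows. We correct those rows by a convex program over covariance matrices. Any direction in which the corrected matrix could still be wrong has small $\ell_1$ norm, and $\widehat\Sigma$ is accurate in all such directions.

## 3 Preliminaries

The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, and $\|A\|_{2,1}$ is the sum of the Euclidean norms of the rows. We write
$$\|A\|_\Sigma=\|\Sigma^{1/2}A\Sigma^{1/2}\|_F,\qquad |z|_M^2=z^TMz\quad(M\succeq0).$$
The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors, including powers of $\log d$. We set
$$\gamma=\sqrt{L/n},\qquad\delta=\varepsilon\log(1/\varepsilon),\qquad\tau_0=\gamma+\sqrt{\varepsilon\gamma},\qquad\tau=\gamma+\varepsilon^{3/4}\gamma^{1/4}.$$
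Note that $\tau_0+\sqrt{\varepsilon\tau_0}\lesssim\tau$. Running times count arithmetic operations, and semidefinite programs are solved to inverse-polynomial accuracy.

**Fact 3.1.** *If $X$ is symmetric and $\|z\|_2,\|X\|_F\le\alpha\le1/2$, then $\mathcal N(\mu+\Sigma^{1/2}z,\ \Sigma^{1/2}(I+X)\Sigma^{1/2})$ is within total variation distance $\alpha$ of $\mathcal N(\mu,\Sigma)$.*

Indeed, the KL divergence from $\mathcal N(z,I+X)$ to $\mathcal N(0,I)$ is at most $\alpha^2$. Apply Pinsker's inequality and an affine map.

**Fact 3.2.** *A symmetric matrix $B$ satisfies $\langle N,B\rangle\le\eta\|N\|_1$ for all $N\succeq0$ if and only if $B\preceq Z$ for some symmetric $Z$ with $\|Z\|_\infty\le\eta$.*

This follows by separating $B$ from the closed convex set $\{Z-P:\|Z\|_\infty\le\eta,\ P\succeq0\}$.

## 4 Robust Estimation of an Arbitrary Gaussian

The filter acts on feature vectors $\xi_1,\dots,\xi_n$. For weights $w$, put
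$$\nu_w=\frac{\sum_iw_i\xi_i}{\sum_iw_i},\qquad \mathrm{Cov}_w=\sum_iw_i(\xi_i-\nu_w)(\xi_i-\nu_w)^T .$$
The filter also receives a *reference rule*, which assigns a matrix $\Gamma_w$ to each $w$. Below, $K$ is a large absolute constant.

> **Algorithm 1: Filter$(\xi_1,\dots,\xi_n;\ \varepsilon,\lambda,\ w\mapsto\Gamma_w)$**
>
> 1. Set $w_i=1/n$ for all $i$.
> 2. Maximize $\langle M,\mathrm{Cov}_w-(1+K\lambda)\Gamma_w\rangle$ over $M\succeq0$ with $\|M\|_1\le1$, to additive accuracy $\gamma$.
> 3. If the value found is at most $K\gamma$, return $\nu_w$.
> 4. Sort the points of positive weight by decreasing score $s_i=|\xi_i-\nu_w|_M^2$. Let $U$ be the shortest initial segment of weight at least $2\varepsilon$.
> 5. For $i\in U$, multiply $w_i$ by $1-s_i/\max_{j\in U}s_j$. Go to Step 2.

For $S\succeq0$, let $\Gamma(S)$ be the covariance of the $d^2$-dimensional vector $yy^T$ under $y\sim\mathcal N(0,S)$. Its entries are $\Gamma(S)_{ab,ef}=S_{ae}S_{bf}+S_{af}S_{be}$.

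> **Algorithm 2: Robust-Gaussian$(x_1,\dots,x_n;\ \varepsilon,\beta)$**
>
> 1. Permute the points at random. Set $y_i=(x_{2i-1}-x_{2i})/\sqrt2$ for $i\le n/2$.
> 2. Divide each coordinate $a$ of the data by twice the median of the values $|y_{i,a}|$. If this median is zero, remove the coordinate and report it as a constant, equal to its sample median.
> 3. Run Filter on the features $y_iy_i^T$, with corruption level $3\varepsilon$, $\lambda=\varepsilon\log^2(1/\varepsilon)$ and $\Gamma_w=\Gamma(\nu_w)$. Call the result $\widehat\Sigma$.
> 4. Run Filter on the features $x_i$, with corruption level $\varepsilon$, $\lambda=\delta$ and $\Gamma_w=\widehat\Sigma$. Call the result $\widehat\mu$.
> 5. Return $(\widehat\mu,\widehat\Sigma)$ in the original units.

We prove the following stronger form of Theorem 1.3.

**Theorem 4.1.** *Let $\varepsilon\le\varepsilon_0$ and $n\ge CL^3$. With probability at least $1-\beta$, Algorithm 2 runs in polynomial time and returns $\widehat\mu$ and $\widehat\Sigma\succeq0$ with the following property. In any units in which all $\Sigma_{aa}\le1$, every vector $u$ and every symmetric matrix $A$ satisfy*
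$$|\langle u,\widehat\mu-\mu\rangle|\lesssim\varepsilon\sqrt{\log(1/\varepsilon)}\,\|\Sigma^{1/2}u\|_2+\tau\|u\|_1,\tag{1}$$
$$|\langle A,\widehat\Sigma-\Sigma\rangle|\lesssim\delta\|A\|_\Sigma+\sqrt{\varepsilon\tau_0}\,\|A\Sigma^{1/2}\|_{2,1}+\tau_0\|A\|_1.\tag{2}$$

*Proof of Theorem 1.3 from Theorem 4.1.* Constant coordinates are recovered exactly (Section 4.2). Give the others unit variance. The rows of $\Sigma^{1/2}$ then have norm one, so $\|A\Sigma^{1/2}\|_{2,1}\le\|A\|_1$. Hence (2) gives
$$|\langle A,\widehat\Sigma-\Sigma\rangle|\le C\delta\|A\|_\Sigma+C\tau\|A\|_1.\tag{3}$$
On symmetric matrices, the right side is the support function of the compact convex set
$$\{\Sigma^{1/2}X\Sigma^{1/2}+Z:\ \|X\|_F\le C\delta,\ \|Z\|_\infty\le C\tau\}.$$
So $\widehat\Sigma-\Sigma$ belongs to this set. In the same way, (1) gives $\widehat\mu-\mu=\Sigma^{1/2}z+z'$ with $\|z\|_2\le C\delta$ and $\|z'\|_\infty\le C\tau$. Now apply Fact 3.1. ∎

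### 4.1 Analysis of the Filter

The analysis is deterministic once the uncorrupted features satisfy the following conditions. Here $C_0$ is an absolute constant.

**Definition 4.2.** Given a vector $\nu$, a matrix $\Gamma\succeq0$ and $\lambda>0$, write
$$v(M)=\langle M,\Gamma\rangle,\qquad\Lambda(M)=\lambda v(M)+\gamma\|M\|_1 .$$
Points $\xi_1^*,\dots,\xi_n^*$ are *$(\varepsilon,\lambda)$-good for $(\nu,\Gamma)$* if the following hold for all $M\succeq0$.

1. $\|\frac1n\sum_i\xi_i^*-\nu\|_\infty\le C_0\gamma$.
2. $\big|\frac1n\sum_i|\xi_i^*-\nu|_M^2-v(M)\big|\le C_0\gamma\|M\|_1$.
3. $\sum_ir_i|\xi_i^*-\nu|_M^2\le C_0\Lambda(M)$ whenever $0\le r_i\le1/n$ and $\sum_ir_i\le3\varepsilon$.

**Lemma 4.3.** *Let $j\in\{1,2\}$. Let $\xi$ be a vector of at most $d^2$ polynomials of degree at most $j$ in a Gaussian vector, each of variance at most $2$. Suppose $n\ge CL^3$ and $1/n\le\varepsilon\le e^{-2}$. With probability at least $1-\beta/4$, $n$ independent copies of $\xi$ are $(\varepsilon,\varepsilon\log^j(1/\varepsilon))$-good for the mean and covariance of $\xi$.*

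The proof is in Appendix A. For the rest of this subsection, assume that the $\xi_i^*$ are good, and that $\xi_i=\xi_i^*$ for $i$ in a set $G$ whose complement $B$ has size at most $\varepsilon n$. Call $w\in[0,1/n]^n$ *admissible* if
$$\sum_{i\in G}(1/n-w_i)\le\sum_{i\in B}(1/n-w_i).$$
Admissible weights put mass at least $1-2\varepsilon$ on $G$.

**Lemma 4.4.** *Let $w$ be admissible and $M\succeq0$. Write $v=v(M)$, $\Lambda=\Lambda(M)$ and $b=\sum_{i\in B}w_i|\xi_i-\nu_w|_M^2$. Then*
$$\Big|\sum_{i\in G}w_i|\xi_i-\nu|_M^2-v\Big|\lesssim\Lambda,\tag{4}$$
$$|\nu_w-\nu|_M^2\lesssim\varepsilon b+\varepsilon\Lambda+\gamma^2\|M\|_1,\tag{5}$$
$$v+b-O(\Lambda)\le\langle M,\mathrm{Cov}_w\rangle\le v+2b+O(\Lambda).\tag{6}$$
*The constants do not depend on $K$.*

*Proof.* Translate so that $\nu=0$. Set $r_i=1/n-w_i\mathbf 1_{i\in G}$, so that $\sum_i r_i\le2\varepsilon$. Conditions 2 and 3 give (4).

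Let $z=\sum_{i\in G}w_i\xi_i=\frac1n\sum_i\xi_i^*-\sum_ir_i\xi_i^*$. By Conditions 1 and 3 and Cauchy–Schwarz,
$$|z|_M^2\lesssim\gamma^2\|M\|_1+\varepsilon\Lambda\lesssim\Lambda .$$
Since $\sum_iw_i(\xi_i-\nu_w)=0$, we have
$$w(G)\,\nu_w=z+\sum_{i\in B}w_i(\xi_i-\nu_w).$$
The last sum has squared seminorm at most $\varepsilon b$. This proves (5).

Finally,
$$\langle M,\mathrm{Cov}_w\rangle=b+\sum_{i\in G}w_i|\xi_i|_M^2+\big(w(G)|\nu_w|_M^2-2z^TM\nu_w\big).$$
The term in parentheses lies between $-|z|_M^2/w(G)$ and $|z|_M^2+2|\nu_w|_M^2$. For small $\varepsilon$, (6) now follows from (4) and (5). ∎

Call a reference rule *safe* if there is an absolute constant $C_1$ such that $\langle M,\Gamma_w\rangle\ge v(M)-C_1\Lambda(M)$ for all admissible $w$ and all $M\succeq0$. No upper bound on $\Gamma_w$ is required.

**Proposition 4.5.** *Suppose the rule is safe, $K$ is large enough in terms of $C_0$ and $C_1$, $\varepsilon$ is small enough, and $K\lambda\le1$. Then Algorithm 1 stops after at most $2\varepsilon n$ updates. Its final weights are admissible, and for every $M\succeq0$,*
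$$|\nu_w-\nu|_M^2\lesssim\varepsilon\big(\langle M,\Gamma_w\rangle-v(M)\big)_++\varepsilon\lambda\,v(M)+\tau_0^2\|M\|_1.\tag{7}$$

*Proof.* We first show that an update preserves admissibility. If Step 4 is reached, safety gives
$$\langle M,\mathrm{Cov}_w\rangle>(1+K\lambda)(v-C_1\Lambda)+K\gamma\|M\|_1\ge v+(K-2C_1)\Lambda .$$
By (6), $b\ge K\Lambda/4>0$.

The set $U$ has weight at most $2\varepsilon+1/n\le3\varepsilon$. Let $g=\sum_{i\in U\cap G}w_is_i$. Condition 3 and (5) give
$$g\le2\sum_{i\in U\cap G}w_i|\xi_i-\nu|_M^2+6\varepsilon|\nu_w-\nu|_M^2\lesssim\Lambda+\varepsilon^2b,$$
with a constant independent of $K$. Hence $g\le b/2$.

The set $U\cap G$ has weight at least $\varepsilon$. So every point of positive weight outside $U$ has score at most $g/\varepsilon$, and $B\setminus U$ contributes at most $g$ to $b$. It follows that
$$\sum_{i\in U\cap B}w_is_i\ge b-g\ge g .$$
Thus Step 5 removes at least as much weight from $B$ as from $G$. Each update sets a new weight to zero, and at most $2\varepsilon$ weight is ever removed. This bounds the number of updates.

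At termination, homogeneity gives, for all $M\succeq0$,
$$\langle M,\mathrm{Cov}_w\rangle\le(1+K\lambda)\langle M,\Gamma_w\rangle+(K+1)\gamma\|M\|_1 .$$
The lower bound in (6) then yields $b\lesssim(\langle M,\Gamma_w\rangle-v)_++\Lambda$. Substitute this into (5) and use $\varepsilon\gamma+\gamma^2\le\tau_0^2$. ∎

### 4.2 Proof of Theorem 4.1

**Reductions.** After the random permutation, the $y_i$ form a $3\varepsilon$-corrupted sample of size $\lfloor n/2\rfloor$ from $\mathcal N(0,\Sigma)$. These changes to $\varepsilon$ and $n$ affect only constants, and we suppress them.

A standard normal $g$ has $\Pr[|g|\le1/2]<0.39$ and $\Pr[|g|\le1]>0.68$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/4$ the median in Step 2 lies in $[\sigma_a/2,\sigma_a]$ for every $a$. Constant coordinates are then identified and estimated exactly. The others are rescaled to have variance in $[1/4,1]$.

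Apply Lemma 4.3 to the uncorrupted features $x$, $y$ and $yy^T$, in the fixed units in which all variances equal one. Goodness is preserved when the coordinates of the features are multiplied by any numbers in $[0,1]$, because $\|DMD\|_1\le\|M\|_1$ for such a diagonal matrix $D$. So all three sets are also good in the algorithm's data-dependent units.

It suffices to prove (1) and (2) in those units. Indeed, the quantities
$$\sum_a\sigma_a|u_a|,\qquad\sum_a\sigma_a\|\Sigma^{1/2}Ae_a\|_2,\qquad\sum_{a,b}\sigma_a\sigma_b|A_{ab}|$$
do not depend on the units. They are comparable to their unweighted versions when all $\sigma_a\in[1/2,1]$, and are at most those versions when all $\sigma_a\le1$.

**Lemma 4.6.** *Both reference rules in Algorithm 2 are safe.*

*Proof.* Let $w$ be admissible in Step 3. Put $S=\nu_w$ and $S_G=\sum_{i\in G}w_iy_iy_i^T$. Then $0\preceq S_G\preceq S$, and $\|S_G\|_\infty\le2$ by Condition 2 for the linear features $y_i$. Applying (4) to these features gives
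$$\langle N,S_G\rangle\ge(1-O(\delta))\langle N,\Sigma\rangle-O(\gamma)\|N\|_1\qquad(N\succeq0).\tag{8}$$

Write a $d^2\times d^2$ matrix $M\succeq0$ as $\sum_\ell\mathrm{vec}(B_\ell)\mathrm{vec}(B_\ell)^T$, and let $A_\ell=(B_\ell+B_\ell^T)/2$. For $P,Q\succeq0$, define
$$N_P=2\sum_\ell A_\ell PA_\ell\succeq0,\qquad V(P,Q)=\langle N_P,Q\rangle .$$
The form $V$ is symmetric and monotone in each argument, and $V(P,P)=\langle M,\Gamma(P)\rangle$. The tensor $\sum_\ell A_\ell\otimes A_\ell$ is an average of four index permutations of $M$. Therefore $\|N_P\|_1\le2\|P\|_\infty\|M\|_1$.

Apply (8) first with $N=N_{S_G}$ and then with $N=N_\Sigma$:
$$\begin{aligned}V(S,S)\ge V(S_G,S_G)&\ge(1-O(\delta))V(S_G,\Sigma)-O(\gamma)\|M\|_1\\&\ge(1-O(\delta))V(\Sigma,\Sigma)-O(\gamma)\|M\|_1 .\end{aligned}$$
Since $\delta\le\varepsilon\log^2(1/\varepsilon)$, the rule in Step 3 is safe.

By Proposition 4.5, the final weights of Step 3 are admissible. For these weights $\widehat\Sigma\succeq S_G$, so (8) shows that the rule in Step 4 is safe. ∎

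From now on write $S=\widehat\Sigma$. For symmetric $A$, apply (7) with $M=\mathrm{vec}(A)\mathrm{vec}(A)^T$. This matrix has $\|M\|_1=\|A\|_1^2$ and $v(M)=2\|A\|_\Sigma^2$, so
$$\langle A,S-\Sigma\rangle^2\lesssim\varepsilon\big(\|A\|_S^2-\|A\|_\Sigma^2\big)_++\delta^2\|A\|_\Sigma^2+\tau_0^2\|A\|_1^2.\tag{9}$$
The next two lemmas remove $S$ from the right side.

**Lemma 4.7.** *For every vector $u$, $\ |u^T(S-\Sigma)u|\lesssim\delta\,u^T\Sigma u+\tau_0\|u\|_1^2$.*

*Proof.* Let $p=u^T\Sigma u$ and $q=|u^T(S-\Sigma)u|$. For $A=uu^T$, inequality (9) gives
$$q^2\lesssim\varepsilon(q^2+2pq)+\delta^2p^2+\tau_0^2\|u\|_1^4 .$$
For small $\varepsilon$, the term $\varepsilon q^2$ can be absorbed on the left. Solving the remaining quadratic inequality gives $q\lesssim(\varepsilon+\delta)p+\tau_0\|u\|_1^2$. ∎

**Lemma 4.8.** *Let $A$ be symmetric and $h=\|A\Sigma^{1/2}\|_{2,1}$. Then*
$$\|A\|_S^2-\|A\|_\Sigma^2\le O\big(\delta\|A\|_\Sigma^2+\tau_0h^2+\tau_0^2\|A\|_1^2\big).$$

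*Proof.* Let $P\succeq0$ and $y\sim\mathcal N(0,P)$. Minkowski's inequality gives $\mathbb E\|Ay\|_1^2\le\|AP^{1/2}\|_{2,1}^2$. Apply Lemma 4.7 to $u=Ay$ and take expectations:
$$\mathrm{tr}(ASAP)\le(1+O(\delta))\,\mathrm{tr}(A\Sigma AP)+O(\tau_0)\|AP^{1/2}\|_{2,1}^2 .$$
Use this with $P=S$ and then with $P=\Sigma$, noting that $\mathrm{tr}(A\Sigma AS)=\mathrm{tr}(ASA\Sigma)$. We get
$$\|A\|_S^2\le(1+O(\delta))\|A\|_\Sigma^2+O(\tau_0)\big(h^2+\|AS^{1/2}\|_{2,1}^2\big).$$
Finally, Lemma 4.7 applied to each row of $A$ gives $\|AS^{1/2}\|_{2,1}\lesssim h+\sqrt{\tau_0}\|A\|_1$. ∎

Substituting Lemma 4.8 into (9), and using $\varepsilon\delta\le\delta^2$, proves (2). For the mean, apply (7) to Step 4 with $M=uu^T$, and then use Lemma 4.7:
$$\langle u,\widehat\mu-\mu\rangle^2\lesssim\varepsilon\delta\,u^T\Sigma u+(\varepsilon\tau_0+\tau_0^2)\|u\|_1^2 .$$
This is (1), and Theorem 4.1 follows. ∎

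### 4.3 First Consequences

In this subsection all $\Sigma_{aa}\le1$. The statements hold simultaneously on the event of Theorem 4.1, and (3) remains valid.

**Corollary 4.9 (Marginals).** *If $T\subseteq[d]$, $|T|\le m$ and $\Sigma_{TT}\succeq I/\kappa$, then*
$$\big\|\Sigma_{TT}^{-1/2}(\widehat\Sigma-\Sigma)_{TT}\Sigma_{TT}^{-1/2}\big\|_F\lesssim\delta+\kappa m\tau_0 .$$
*If also $n\ge(\kappa m)^4L/\varepsilon^2$, then the marginals on $T$ of $\mathcal N(\widehat\mu,\widehat\Sigma)$ and $\mathcal N(\mu,\Sigma)$ are within total variation distance $O(\delta)$.*

*Proof.* For $A$ supported on $T\times T$,
$$\|A\|_1\le\kappa m\|A\|_\Sigma,\qquad\|A\Sigma^{1/2}\|_{2,1}\le\sqrt{\kappa m}\,\|A\|_\Sigma .$$
The first claim follows from (2) and $\sqrt{\varepsilon\cdot\kappa m\tau_0}\le\varepsilon+\kappa m\tau_0$. Similarly, (1) bounds the Mahalanobis error of $\widehat\mu_T$ by $O(\delta+\sqrt{\kappa m}\,\tau)$. Both errors are $O(\delta)$ when $\gamma\le\varepsilon/(\kappa m)^2$. Apply Fact 3.1. ∎

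**Corollary 4.10 (Semidefinite tests).** *For every $N\succeq0$, $\ |\langle N,\widehat\Sigma-\Sigma\rangle|\lesssim\delta\langle N,\Sigma\rangle+\tau_0\|N\|_1$.*

*Proof.* We have $\|N\|_\Sigma\le\langle N,\Sigma\rangle$. For a suitable matrix $W$ with unit columns,
$$\|N\Sigma^{1/2}\|_{2,1}=\mathrm{tr}(W^T\Sigma^{1/2}N)\le\sqrt{\langle N,\Sigma\rangle\langle N,W^TW\rangle}\le\sqrt{\langle N,\Sigma\rangle\|N\|_1}.$$
Use (2) and the arithmetic–geometric mean inequality. ∎

**Corollary 4.11 (Lasso).** *Suppose the regression of the last coordinate on the others has coefficient vector $b^\star$ and residual variance $\sigma^2$. Let $R\ge\max(1,\|b^\star\|_1)$, and let $\widehat b$ minimize $(-b,1)^T\widehat\Sigma(-b,1)$ over $\|b\|_1\le R$. Then $e=(\widehat b-b^\star,0)$ satisfies $\|\Sigma^{1/2}e\|_2\lesssim\delta\sigma+R\sqrt\tau$.*

*Proof.* Let $r=(-b^\star,1)$, so that $e^T\Sigma r=0$ and $r^T\Sigma r=\sigma^2$. Optimality gives $e^T\widehat\Sigma e\le2e^T\widehat\Sigma r$. Apply (3) to $ee^T$ and to $er^T+re^T$. This gives $\|\Sigma^{1/2}e\|_2^2\lesssim\delta\sigma\|\Sigma^{1/2}e\|_2+\tau R^2$. ∎

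## 5 Robust Learning of Gaussian Graphical Models

Theorem 1.5 reduces to a deterministic statement. Given $0<\alpha\le1/20$, define
$$k'=k+\lceil64\kappa^2k\rceil,\qquad\Phi=9\kappa^2\alpha,\qquad r=\lceil32k'\Phi^2/\alpha^2\rceil,\qquad m=3k'r,$$
$$R=4\Phi\sqrt m,\qquad R'=8\kappa R,\qquad\eta=\frac{\alpha^3}{72\kappa R'^2}.$$
Then $m=O(\kappa^8k^2)$, $R'=O(\kappa^7k\alpha)$ and $\eta=\Omega(\alpha/(\kappa^{15}k^2))$. Let $H_{k'}$ keep the $k'$ entries of a vector that are largest in magnitude.

> **Algorithm 3: Decode$(S;\ k,\kappa,\alpha)$**
>
> 1. For each $a\in[d]$, start from $\theta=0$ and repeat $\theta\leftarrow H_{k'}\big(\theta-\frac12(S\theta-e_a)\big)$ for $\lceil8\kappa\log(d\kappa/\alpha)\rceil$ steps. Let $W$ have the results as its columns.
> 2. Set $(\Theta_0)_{ab}=(W_{ab}+W_{ba})/2$ if both entries are nonzero, and $(\Theta_0)_{ab}=0$ otherwise.
> 3. Find a symmetric $\Theta_1$ with $\|\Theta_1-\Theta_0\|_{2,1}\le R$ and $\frac12I\preceq\Theta_1\preceq2\kappa I$. Set $\Sigma_1=\Theta_1^{-1}$.
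> 4. Find a symmetric $X$ with $\|X\|_{2,1}\le R'$ such that $\widetilde\Sigma=\Sigma_1+\Sigma_1X\Sigma_1$ satisfies
> $$|\langle N,S-\widetilde\Sigma\rangle|\le2\alpha\langle N,\widetilde\Sigma\rangle+\eta\|N\|_1\quad\text{for all }N\succeq0.\tag{10}$$
> 5. Return $\widetilde\Sigma^{-1}$.

Step 1 is nodewise regression [MB06], solved by iterative hard thresholding with an enlarged support [JTK14]. By Fact 3.2, condition (10) is equivalent to two linear matrix inequalities in $X$ and two auxiliary matrices. So Steps 3 and 4 are semidefinite programs. The feasible points exhibited below have inverse-polynomial slack.

**Proposition 5.1.** *Let $\Theta=\Sigma^{-1}$ be as in Theorem 1.5. Suppose the symmetric matrix $S$ satisfies:*

*(a) $\|\Sigma_{TT}^{-1/2}(S-\Sigma)_{TT}\Sigma_{TT}^{-1/2}\|_F\le\alpha$ whenever $|T|\le m$;*

*(b) $|\langle N,S-\Sigma\rangle|\le\alpha\langle N,\Sigma\rangle+\eta\|N\|_1$ for all $N\succeq0$.*

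*Then Steps 3 and 4 are feasible, and $(1-9\alpha)\Sigma\preceq\widetilde\Sigma\preceq(1+9\alpha)\Sigma$.*

*Proof of Theorem 1.5.* The sample size gives $\tau_0\lesssim\varepsilon/(\kappa^{15}k^2)$. By Corollaries 4.9 and 4.10, $S=\widehat\Sigma$ satisfies (a) and (b) with $\alpha$ a large absolute multiple of $\delta$. This $\alpha$ is at most $1/20$ when $\varepsilon\le\varepsilon_0$. Apply Proposition 5.1 and invert. ∎

### 5.1 Proof of Proposition 5.1

We first bound the error of Step 1 jointly over many columns.

**Lemma 5.2.** *Any $r$ or fewer columns of $E=W-\Theta$ together have Frobenius norm at most $\Phi$.*

*Proof.* Fix $a$, and let $\theta^\star=\Theta e_a$. Let $z_a$ be the Euclidean norm of the $2k'$ largest entries of $(S-\Sigma)\theta^\star$.

Consider one step from a $k'$-sparse $\theta$. Let $y$ be the vector before thresholding, $Q$ the set of coordinates kept, and $U=Q\cup\mathrm{supp}(\theta^\star)$. The set $U\setminus Q$ has at most $k$ elements. If it is nonempty, then $Q\setminus\mathrm{supp}(\theta^\star)$ has at least $k'-k$ elements. On those elements $y=y-\theta^\star$, and the entries are at least as large as any discarded entry. Hence
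$$\|H_{k'}(y)-\theta^\star\|_2\le\|(y-\theta^\star)_U\|_2+\|y_{U\setminus Q}\|_2\le\Big(1+\frac1{8\kappa}\Big)\|(y-\theta^\star)_U\|_2 .$$
We also have
$$y-\theta^\star=(I-S/2)(\theta-\theta^\star)-\tfrac12(S-\Sigma)\theta^\star .$$
By (a), principal submatrices of $S$ of order at most $3k'$ have spectrum in $[1/(2\kappa),2]$. So $\|(y-\theta^\star)_U\|_2\le(1-\frac1{4\kappa})\|\theta-\theta^\star\|_2+z_a/2$, and
$$\|H_{k'}(y)-\theta^\star\|_2\le\Big(1-\frac1{8\kappa}\Big)\|\theta-\theta^\star\|_2+z_a .$$
The initial error is at most $\kappa$. Therefore $\|Ee_a\|_2\le8\kappa z_a+\alpha/d$.

Now let $|J|\le r$. For $a\in J$, collect the support of $\Theta e_a$ and the coordinates that define $z_a$ in one set $T$. Then $|T|\le m$. Since $\Sigma\preceq I$, condition (a) gives $\|(S-\Sigma)_{TT}\|_F\le\alpha$. Thus
$$\sum_{a\in J}z_a^2\le\|(S-\Sigma)_{TT}\Theta_{TJ}\|_F^2\le\alpha^2\kappa^2 .$$
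The columns in $J$ have Frobenius norm at most $8\kappa^2\alpha+\alpha\le\Phi$. ∎

The bound $\Phi$ may be much larger than one. The next lemma shows that all of this error, apart from a term of spectral norm $\alpha/2$, lies in a few rows.

**Lemma 5.3.** *There is a symmetric $\Theta_*$ with $\|\Theta_*-\Theta\|_{\rm op}\le\alpha/2$ and $\|\Theta_0-\Theta_*\|_{2,1}\le R/2$.*

*Proof.* The union of the supports of $\Theta_0$ and $\Theta$ is symmetric and has at most $2k'$ entries in each row. Let $F_{ab}=|E_{ab}|$ on this pattern, and $F_{ab}=0$ elsewhere. Step 2 ensures that $|\Theta_0-\Theta|\le F+F^T$ entrywise.

Write $F=F_1+F_2$, where $F_1$ consists of the $r$ columns of largest norm (all columns if $r\ge d$). By Lemma 5.2, $\|F_1\|_F\le\Phi$, and each column of $F_2$ has norm at most $\Phi/\sqrt r$. Apply Cauchy–Schwarz on the support of each column. Since every row meets at most $2k'$ of these supports,
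$$\|F_2^Tu\|_2^2\le\frac{2k'\Phi^2}{r}\|u\|_2^2\le\frac{\alpha^2}{16}\|u\|_2^2 .$$

Split each entry proportionally to write $\Theta_0-\Theta=E_1+E_2$, with $E_j$ symmetric and $|E_j|\le F_j+F_j^T$ entrywise. Then $\|E_2\|_{\rm op}\le2\|F_2\|_{\rm op}\le\alpha/2$. The matrix $E_1$ has Frobenius norm at most $2\Phi$ and at most $r+2k'r\le m$ nonzero rows. So $\|E_1\|_{2,1}\le R/2$. Take $\Theta_*=\Theta+E_2$. ∎

Let $\Sigma_*=\Theta_*^{-1}$. Since $\Theta\succeq I$,
$$(1-\alpha/2)\Sigma_*\preceq\Sigma\preceq(1+\alpha/2)\Sigma_* .\tag{11}$$

**Feasibility.** The matrix $\Theta_*$ is feasible in Step 3. Whichever $\Theta_1$ is chosen, define
$$X_*=\Theta_1(\Sigma_*-\Sigma_1)\Theta_1=(\Theta_1-\Theta_*)\Sigma_*\Theta_1 .$$
The first expression shows that $X_*$ is symmetric and that $\Sigma_*=\Sigma_1+\Sigma_1X_*\Sigma_1$. The second gives
$$\|X_*\|_{2,1}\le\tfrac32R\,\|\Sigma_*\Theta_1\|_{\rm op}\le4\kappa R=R'/2 .$$
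By (b) and (11), $\Sigma_*$ satisfies (10), even with $1.6\alpha$ in place of $2\alpha$. So $X_*$ is feasible in Step 4.

**Accuracy.** Let $X$ be any feasible point. Suppose $(\widetilde\Sigma-\Sigma_*)u=\omega\Sigma_*u$ with $\|u\|_2=1$ and $|\omega|\ge\alpha$. Multiplying by $\Theta_1$ gives $(X-X_*)\Sigma_1u=\omega(u+X_*\Sigma_1u)$, that is,
$$u=\big(\omega^{-1}(X-X_*)-X_*\big)\Sigma_1u .$$
We have $\|Yz\|_1\le\|Y\|_{2,1}\|z\|_2$ for all $Y$ and $z$, and $\|\Sigma_1\|_{\rm op}\le2$. Hence $\|u\|_1\le6R'/\alpha$. With $p=u^T\Sigma_*u\ge1/(2\kappa)$, the choice of $\eta$ gives $\eta\|u\|_1^2\le\alpha p$.

Both $\widetilde\Sigma$ and $\Sigma_*$ satisfy (10). Take $N=uu^T$ in both and add:
$$|\omega|\,p\le2\alpha(1+|\omega|)p+2\alpha p+2\alpha p .$$
So $|\omega|\le7\alpha$. This bounds every generalized eigenvalue, and therefore $(1-7\alpha)\Sigma_*\preceq\widetilde\Sigma\preceq(1+7\alpha)\Sigma_*$. Together with (11), this proves Proposition 5.1. ∎

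## 6 Lower Bounds

### 6.1 Proof of Theorem 1.4

A query is a function $\varphi:\mathbb R^d\to[0,1]$. If its expectation is $p$, then $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. We follow the average-correlation argument of [FGR+17].

**The instances.** Let $a=(40\varepsilon)^{-1/2}$, $\zeta=\varepsilon/(1-\varepsilon)$ and $q=(4-\zeta^2)/48$. Let $Z$ equal $4$ with probability $q$, equal $-2$ with probability $1/2+2q$, and equal $0$ otherwise. Then $\mathbb EZ=-1$, $\mathbb EZ^2\le4$ and $\mathbb EZ^3=-\zeta^2$.

Let $Y$ equal $a\zeta$ with probability $1-\varepsilon$, and $aZ$ with probability $\varepsilon$. Then
$$\mathbb EY=\mathbb EY^3=0,\qquad\rho:=\mathbb EY^2\le5\varepsilon a^2=\tfrac18,\qquad\mathbb E|Y|^j\le2\varepsilon(4a)^j\quad(j\ge1).$$
For a unit vector $u$, let $P_u$ be the law of $Yu$ plus an independent $\mathcal N(0,I-\rho uu^T)$ vector. This is an allowed instance, with Gaussian component $\mathcal N(a\zeta u,I-\rho uu^T)$. The distribution $Q=\mathcal N(0,I)$ is also allowed.

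**Correlations.** Let $\ell_u=dP_u/dQ$. Its Hermite expansion is $\sum_jc_j\mathrm{He}_j(\langle u,x\rangle)/\sqrt{j!}$. The generating function of the Hermite polynomials gives
$$c_j=\frac{\mathbb E(Y+\mathrm i\sqrt\rho\,g)^j}{\sqrt{j!}},$$
where $g$ is an independent standard normal. So $c_1=c_2=c_3=0$. Since $\mathbb E|g|^j\le\sqrt{j!}$, we also have $c_j^2\le8\varepsilon^2(64a^2)^j/j!+2(4\rho)^j$. For $s=\langle u,u'\rangle\in[0,1]$, it follows that
$$\chi(u,u'):=\mathbb E_Q(\ell_u-1)(\ell_{u'}-1)=\sum_{j\ge4}c_j^2s^j\lesssim\frac{s^4}{\varepsilon^2}\,e^{2s/\varepsilon}.$$

Set $k=\lceil C_2\,t\,n^{1/4}\varepsilon^{-1/2}\rceil$ for a large constant $C_2$. Since $n\ge\varepsilon^{-2}$, we have $k\ge C_2t/\varepsilon$. Let $u$ be the normalized indicator of a uniformly random $k$-subset of $[d]$, and let $u'$ be an independent copy.

Suppose the two subsets share $j$ elements. Then $\chi(u,u')\le1/(4n)$ if $j\le t$, and $\chi(u,u')\le e^{5j}/n$ for every $j$. Sharing $j$ elements has probability at most $(k^2/d)^j$. The assumption on $d$ gives $e^5k^2/d\le d^{-1/2}$. So the pairs with $j>t$ contribute at most $2d^{-(t+1)/2}/n$ to $\mathbb E\chi(u,u')$.

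**One query.** Let $p_0=\mathbb E_Q\varphi$ and $p_u=\mathbb E_{P_u}\varphi$. If $p_0$ is not a legal answer for $P_u$, then $\mathrm{Var}_Q\varphi>0$ and
$$\mathrm{Var}_Q\varphi\le p_0(1-p_0)\le p_u(1-p_u)+|p_u-p_0|\le2n(p_u-p_0)^2 .$$
Let $\mathcal U$ be the set of such $u$ with a given sign of $p_u-p_0$, and let $\pi$ be its probability. Apply Cauchy–Schwarz to $\varphi-p_0$ and $\mathbb E_u[\mathbf 1_{\mathcal U}(u)(\ell_u-1)]$:
$$\frac{\pi^2}{2n}\le\mathbb E\big[\mathbf 1_{\mathcal U}(u)\mathbf 1_{\mathcal U}(u')\chi(u,u')\big]\le\frac{\pi^2}{4n}+\frac{2d^{-(t+1)/2}}n .$$
Hence $\pi\le3d^{-(t+1)/4}$.

**Conclusion of the proof.** Suppose the algorithm makes at most $d^{t/4}$ queries. Let the oracle return the expectation under $Q$ whenever this is legal. Over $u$ and the algorithm's coins, the runs on $Q$ and on $P_u$ differ with probability at most $6d^{-1/4}<1/3$. So for some $u$, a single output is an $(\alpha,\tau')$-estimate of both Gaussians, where $(\alpha,\tau')$ is the accuracy in the theorem.

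Project onto $u$. Suppose a univariate Gaussian is within total variation distance $\alpha\le1/10$ of one with variance at most one. Comparing medians shows that their means differ by at most $3\alpha$. Since $\|u\|_1=\sqrt k$,
$$\sqrt{\varepsilon/40}\le a\zeta\le6\alpha+2\tau'\sqrt k .$$
For $\alpha=c\sqrt\varepsilon$ and $\tau'=c\,\varepsilon^{3/4}n^{-1/8}/\sqrt t$, the right side is $O(c\sqrt\varepsilon)$. This is a contradiction for small $c$. ∎

### 6.2 The Sample Size Must Depend on the Condition Number

**Proposition 6.1.** *Let $\kappa\ge C$ and let $d\ge\kappa$ be even. Consider precision matrices with at most four nonzero entries per row and $I\preceq\Theta\preceq\kappa I$. An estimator that achieves $\frac12\Theta\preceq\widehat\Theta\preceq2\Theta$ with probability at least $2/3$ on all of them needs $\Omega(\kappa)$ uncorrupted samples.*

*Proof.* Let $\mathcal L$ be the Laplacian of a $3$-regular expander on $[d]$, with spectral gap at least an absolute constant $c_0$. Put $\Omega=I+(\kappa/48)\mathcal L$. Since $(\Omega^{-1})_{aa}\le1/d+48/(c_0\kappa)$, we have $\Omega_{aa}(\Omega^{-1})_{aa}=O(1)$.

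Let $h=C_3/\sqrt\kappa\le1$ for a large constant $C_3$. For $s\in\{0,1\}^{d/2}$, let $D_s$ be diagonal, with entries $1+hs_a$ on the first half of the coordinates and $1$ on the second half. The matrices $\Theta_s=D_s\Omega D_s$ belong to the class. Changing one bit $s_a$ from $0$ to $1$ has KL divergence
$$h-\log(1+h)+\tfrac12h^2\,\Omega_{aa}(\Omega^{-1})_{aa}=O(h^2).$$
Suppose $s$ is uniform and $n\le c/h^2$. By Pinsker's inequality, every estimate of $s$ gets each bit wrong with probability at least $0.49$.

Given $\widehat\Theta$, choose $s'$ with $\frac12\Theta_{s'}\preceq\widehat\Theta\preceq2\Theta_{s'}$ if there is one. When the estimator succeeds, $\Theta_{s'}\preceq4\Theta_s$. Test this inequality on $D_s^{-1}\mathbf 1$. For $f=D_{s'}D_s^{-1}\mathbf 1$, we get $(\kappa/48)f^T\mathcal Lf\le4d$.

The vector $f$ equals one on the second half of the coordinates. It differs from one by at least $h/2$ on each of the $j$ coordinates where $s'\ne s$. Pair these $j$ coordinates with distinct coordinates in the second half. The spectral gap then gives $f^T\mathcal Lf\ge c_0jh^2/8$. For large $C_3$, this forces $j\le0.05\cdot d/2$. So the expected fraction of wrong bits is at most $0.05+1/3<0.49$, a contradiction. ∎

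## 7 Conclusion

For Gaussian data with a small constant fraction of outliers, filtering can be done once, before any structure is specified and with polylogarithmically many samples. What remains is a total variation error of $O(\varepsilon\log(1/\varepsilon))$ and an entrywise error that vanishes as $n$ grows.

Two limitations remain. The filter solves a semidefinite program over $d^2\times d^2$ matrices, so it is far slower than the spectral filters of [DKKPS19]. Also, the exponents of $k$ and $\kappa$ in Theorem 1.5 are unlikely to be optimal.

## Appendix A: Proof of Lemma 4.3

Below, $\epsilon_1,\dots,\epsilon_n$ are independent random signs. We use three known results.

- **Gaussian hypercontractivity.** A polynomial $f$ of degree at most $j$ satisfies $\|f\|_{L^s}\le(s-1)^{j/2}\|f\|_{L^2}$ for $s\ge2$.
- **Latała's inequality** [Lat97]. For i.i.d. symmetric $Z_i$ and $2\le p\le n$,
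$$\Big\|\sum_{i=1}^nZ_i\Big\|_{L^p}\lesssim\sup_{2\le s\le p}\frac ps\Big(\frac np\Big)^{1/s}\|Z_1\|_{L^s}.$$
- **Contraction** [LT91, Theorem 4.12]. If $\psi$ is $1$-Lipschitz, $\psi(0)=0$, $p\ge1$ and $\mathcal T\subset\mathbb R^n$ is bounded, then
$$\Big\|\sup_{z\in\mathcal T}\Big|\sum_i\epsilon_i\psi(z_i)\Big|\Big\|_{L^p}\le2\Big\|\sup_{z\in\mathcal T}\Big|\sum_i\epsilon_iz_i\Big|\Big\|_{L^p}.$$

Center $\xi$. Let $p$ be a large constant multiple of $L$. By assumption we may take $n\ge p^3$.

**Conditions 1 and 2.** Each entry $Z$ of $\xi$ or of $\xi\xi^T$ satisfies $\|Z\|_{L^s}\lesssim s^2$. For $2\le s\le p$ we have $n/p\ge s^2$, and so
$$ps\,(n/p)^{1/s}\le\sqrt{pn}\,s^{2/s}\lesssim\sqrt{pn}.$$
Latała's inequality gives $\|\frac1n\sum_i\epsilon_iZ_i\|_{L^p}\lesssim\gamma$. Taking a maximum over at most $d^4$ entries costs a factor $d^{4/p}=O(1)$. Thus
$$\Big\|\ \Big\|\frac1n\sum_i\epsilon_i\,\xi_i\xi_i^T\Big\|_\infty\ \Big\|_{L^p}\lesssim\gamma,\tag{12}$$
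and the same bound holds with $\xi_i$ in place of $\xi_i\xi_i^T$. By symmetrization and Markov's inequality, Conditions 1 and 2 hold except with probability $2e^{-p}$.

**Condition 3.** Write $q_M=|\xi|_M^2=\langle M,\xi\xi^T\rangle$. Fix $t\ge0$. Symmetrization, contraction with $\psi(z)=(z-t)_+$, and (12) show that
$$\sup_{M\succeq0,\ \|M\|_1\le1}\Big|\frac1n\sum_i\big(q_M(\xi_i)-t\big)_+-\mathbb E(q_M-t)_+\Big|\lesssim\gamma\tag{13}$$
except with probability $e^{-p}$. Take a union bound over $t\in\{0,1/n,2/n,\dots,n\}$. The total failure probability is at most $(n^2+3)e^{-p}\le\beta/4$.

By homogeneity, assume $\|M\|_1=1$. Then $v=\mathbb Eq_M\le2$. Let $s=\log(1/\varepsilon)$, which lies in $[2,\log n]$. Since $q_M$ is a sum of squares of polynomials of degree at most $j$, hypercontractivity gives $\|q_M\|_{L^s}\le(2s)^jv$.

Put $t_0=e^2(2s)^jv$. If $v>0$, then
$$\mathbb E(q_M-t_0)_+\le\frac{\mathbb E\,q_M^s}{t_0^{s-1}}\le\varepsilon^2t_0 .$$
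If $v=0$, then $q_M$ vanishes and the same bound holds. Round $t_0$ up to a multiple $t$ of $1/n$. Then $t\le n$. For weights $r_i$ as in Condition 3, (13) gives
$$\sum_ir_iq_M(\xi_i)\le3\varepsilon t+\frac1n\sum_i\big(q_M(\xi_i)-t\big)_+\lesssim\varepsilon\log^j(1/\varepsilon)\,v+\gamma .$$
This is Condition 3. ∎
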